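\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{A Short Proof of Optimality for Best Arm Identification\\
with Unknown Post-Action Context Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed-confidence best arm identification when each arm produces a
context from an unknown distribution and the context produces the reward.
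\citet{abouei2026} showed that G-tracking, stopped at a joint threshold for
contexts and rewards, is $\delta$-correct and asymptotically optimal. We give a
short, self-contained proof of this theorem for the same algorithm, thresholds
and instances, with reward means known or unknown. The threshold is obtained by
conditioning on the reward sequences and applying a Chernoff bound. The sampling
rule is analyzed against one alternative at a time, by a scalar argument that
never shows the sampling proportions to converge. Beyond elementary probability
and convexity, we use only the inequalities of Ville and Pinsker.
\end{abstract}

\section{Introduction}

In fixed-confidence best arm identification, a learner samples arms until it can
name the one with the largest mean reward with error probability at most
$\delta$. With \emph{post-action context}, pulling an arm $X$ reveals a context
$Z$ and a reward $Y$ whose law is determined by $Z$. An instance consists of the
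matrix $\A$ of context probabilities and the vector $\bmu$ of reward means.

The main theorem of \citet{abouei2026} settles the asymptotic sample complexity
when $\A$ is unknown: a Track-and-Stop algorithm with an exact allocation oracle
attains the lower bound as $\delta\to0$. Their proof has two parts. Correctness
comes from combining two mixture martingales taken from earlier work. The bound
on the stopping time comes from showing that the arm frequencies approach the
set of optimal allocations. This second part needs regularity of that set, and a
geometric analysis of the tracking rule that is interrupted at every round of
forced exploration.

We replace both parts. For correctness, we draw all rewards in advance. The
worst reward deviations of the different contexts are then independent random
variables, and the context martingale is still a martingale given all of them.
For the stopping time, we fix an alternative instance and measure the evidence
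against it, which is a linear function of the arm counts. Whenever this evidence
is behind schedule, G-tracking gathers it at least as fast as the target
allocation would. It therefore suffices to look at the last time the evidence
was on schedule. Table~\ref{tab:compare} lists what these two observations
remove.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.13\textwidth}|p{0.45\textwidth}|p{0.32\textwidth}}
\toprule
Step & \citet{abouei2026} & This paper\\
\midrule
Threshold & Hierarchical mixture martingales of \citet{kaufmann2021}, multiplied
by a power of a categorical martingale & Peeling, Laplace's rule and a Chernoff
bound (Lemma~\ref{lem:dev})\\[3pt]
Estimation & Separate tail bounds for $\hat\bmu$, $\hat\A$ and the counts
& Lemma~\ref{lem:dev} again, and one bound on arm counts\\[3pt]
Allocations & Convexity and upper hemicontinuity of the optimal set
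\citep{degenne2019multiple}; Berge's theorem & Comparison of values
(Lemma~\ref{lem:value})\\[3pt]
Tracking & Two lemmas of \citet{shahverdikondori2025}, then a recursion for a
distance between consecutive square rounds & One scalar inequality
(Lemma~\ref{lem:track})\\
\bottomrule
\end{tabular}
\end{table}

\step{Related Work.}
Track-and-Stop, and the method of bounding the expected stopping time through
good events with summable complements, are due to \citet{garivier2016}.
G-tracking was introduced for known $\A$ by \citet{shahverdikondori2025}. They
point out that it favors every under-sampled coordinate, and we apply this
balancing property to linear functions. The theorem and the joint deviation
inequality proved below are both due to \citet{abouei2026}, and we know of no
proof of them other than theirs.

Working with accumulated information instead of limiting proportions is an
established idea. \citet{degenne2019games} use it for game-based algorithms,
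along with concentration events at a level polynomial in the horizon, which we
also use. \citet{poiani2025} apply it to Track-and-Stop for sub-Gaussian families
with bounded parameters, and \citet{xue2026} to Gaussian vector rewards. The last
two analyses use deterministic cumulative tracking, which keeps the counts near
the sum of past targets. G-tracking is randomized and is not built to follow that
sum. In addition, the divergences to alternatives are unbounded here, because
their context probabilities may approach zero. Lemmas~\ref{lem:value}
and~\ref{lem:track} handle these differences.

The remaining tools also have precedents. Drawing rewards in advance is the
reward-stack model \citep[Section~4.6]{lattimore2020}, and \citet{jamieson2014}
exploit the independence of the worst deviations of different stacks. Our peeling
step follows \citet{garivier2011}, with the grid and constants of
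\citet{kaufmann2021}. The context martingale is the Dirichlet mixture of
\citet{jonsson2020} and \citet{almarjani2021}, written in sequential form.
Looking back to the last time a backlog was empty is a classical device in
queueing theory \citep{loynes1962}.

\step{Contributions and Organization.}
The contribution is the proof. Section~\ref{sec:setup} fixes the model, and
Section~\ref{sec:alg} states the algorithm, three lemmas and the theorem.
\begin{itemize}
\item We derive the joint threshold, with its exact constants, without
constructing any mixture martingale for the rewards (Appendix~\ref{app:stop}).
\item We prove the sample complexity bound without using any property of the set
of optimal allocations or any compactness of the set of alternatives. One
argument covers known and unknown $\bmu$ (Appendix~\ref{app:upper}).
\end{itemize}

\section{Notation and Problem Setup}\label{sec:setup}

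There are $n\ge2$ arms and $k\ge2$ contexts. We write $[n]=\{1,\dots,n\}$, and
$\Delta^{n-1}$ for the probability simplex in $\R^n$. In round $t$ the learner
picks an arm $X_t$. If $X_t=i$, the context $Z_t$ is drawn from the column $\A_i$
of a $k\times n$ matrix $\A$. If $Z_t=j$, the reward is drawn from the
distribution with mean $\mu_j$ in a fixed one-parameter exponential family. The
class $\I$ consists of the pairs $x=(\bmu,\A)$ such that $\bmu\in(0,1)^k$, all
$\A_{j,i}$ are positive, and $i\mapsto\A_i^\top\bmu$ has a unique maximizer
$i^*(x)$. An algorithm is \emph{$\delta$-correct} if, on every instance, the
probability that it stops and outputs an arm other than $i^*(x)$ is at most
$\delta$.

The exponential family has densities $u\mapsto e^{\theta u-b(\theta)}$,
$\theta\in\Theta$. Let $\theta(z)$ be the parameter with mean $z\in(0,1)$, and for
$u\in\R$ put
\begin{equation}\label{eq:d}
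d(u,z)\triangleq\phi(u)-\theta(z)u+b(\theta(z)),\qquad
\phi(u)\triangleq\sup_{\theta\in\Theta}\,\bigl(\theta u-b(\theta)\bigr).
\end{equation}
If $u$ is the mean of a member of the family, the supremum is attained at that
member and $d$ is the Kullback--Leibler divergence. For other $u$, such as a
Bernoulli sample mean equal to $0$, it is the usual extension by the maximized
log-likelihood ratio. The function $\phi$ is convex and is finite on $(0,1)$, so
it is continuous there. For probability vectors,
$d(p,q)\triangleq\sum_jp_j\ln(p_j/q_j)$.

After $t$ rounds, let $N_i(t)$, $N^Z_j(t)$ and $N_{j,i}(t)$ count the occurrences
of arm $i$, of context $j$, and of both together, and let $N(t)=(N_i(t))_{i\in[n]}$.
Let $\hat x_t=(\hat\bmu(t),\hat\A(t))$ collect the empirical reward means and the
frequencies $\hat\A_{j,i}(t)=N_{j,i}(t)/N_i(t)$. More generally, an
\emph{estimate} is any pair $x'=(\bmu',\A')$ in which $\bmu'\in\R^k$ and the
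columns of $\A'$ are probability vectors. Ties in $i^*(x')$ are broken by a fixed
rule.

\step{Known $\bmu$.}
When the learner knows $\bmu$, we restrict $\I$ to the instances with this mean
vector and set $\hat\bmu(t)=\bmu$. All statements below refer to both settings.

\step{Standard inequalities.}
Pinsker's inequality is $\|p-q\|_1^2\le2d(p,q)$. Ville's inequality
\citep{ville1939} states that a nonnegative martingale with $M_0=1$ satisfies
$\pr(\sup_tM_t\ge a)\le1/a$ for all $a>0$.

\subsection{Lower Bound}

For an estimate $x=(\bmu,\A)$ and an instance $y=(\boldsymbol\lambda,\B)\in\I$,
define $K(x,y)$ by
\[
K_i(x,y)\triangleq d(\A_i,\B_i)+\sum_{j\in[k]}\A_{j,i}\,d(\mu_j,\lambda_j)\ \ge0,
\qquad i\in[n].
\]
With $\Alt(x)\triangleq\{y\in\I:i^*(y)\ne i^*(x)\}$ and $w\in[0,\infty)^n$, put
\[
G(x,w)\triangleq\inf_{y\in\Alt(x)}w^\top K(x,y),\qquad
T^*(x)^{-1}\triangleq\sup_{w\in\Delta^{n-1}}G(x,w).
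\]
In the notation of \citet{abouei2026}, $G(x,w)$ and $T^*(x)$ are
$F(\bmu,\A,w,\A w)$ and $T^*(\bmu,\A)$ for unknown $\bmu$, and $F_{\bmu}(\A,w)$
and $T^*_{\bmu}(\A)$ for known $\bmu$. They show that the stopping time of every
$\delta$-correct algorithm satisfies
$\liminf_{\delta\to0}\E[\tau_\delta]/\ln(1/\delta)\ge T^*(x)$. This is the sense
in which Theorem~\ref{thm:main} is optimal; our proofs do not use it.

\section{Stopping Rule and Optimal Algorithm}\label{sec:alg}

We describe Algorithm~1 of \citet{abouei2026}, stating with each component the
property of it that we need.

\step{Initialization.}
Arms are pulled until the first time $\sigma$ at which all $N_{j,i}$ are
positive. The order of these pulls is left open in the original. We allow any
rule that does not depend on $\delta$ and has $\E[\sigma]<\infty$. For example,
always pulling an arm that has an unseen context gives
$\E[\sigma]\le nk/\min_{j,i}\A_{j,i}$, which is the bound used there.

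\step{Stopping rule.}
Since $N^Z_j(t)=\sum_i\hat\A_{j,i}(t)N_i(t)$, for $t\ge\sigma$ and
$y=(\boldsymbol\lambda,\B)$ we have
\begin{equation}\label{eq:llr}
N(t)^\top K(\hat x_t,y)=\sum_{i\in[n]}N_i(t)\,d(\hat\A_i(t),\B_i)
+\sum_{j\in[k]}N^Z_j(t)\,d(\hat\mu_j(t),\lambda_j).
\end{equation}
The generalized likelihood ratio statistic is therefore
$\hat\Lambda(t)=G(\hat x_t,N(t))$. The algorithm stops at
$\tau_\delta\triangleq\inf\{t\ge\sigma:\hat\Lambda(t)>\beta(t,\delta)\}$ and
outputs $i^*(\hat x_{\tau_\delta})$. The threshold is
\[
\beta(t,\delta)\triangleq
\begin{cases}
R^X(t)+\ln(1/\delta)&\text{for known }\bmu,\\
R^X(t)+R^Z(t)+k\,C_{\exp}\bigl(\ln(1/\delta)/k\bigr)&\text{for unknown }\bmu,
\end{cases}
\]
where
\begin{gather*}
R^X(t)\triangleq(k-1)\sum_{i\in[n]}\ln\Bigl(e\Bigl(1+\frac{N_i(t)}{k-1}\Bigr)\Bigr),
\qquad
R^Z(t)\triangleq3\sum_{j\in[k]}\ln\bigl(1+\ln N^Z_j(t)\bigr),\\
C_{\exp}(s)\triangleq
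\min_{\substack{0<\xi\le1/2\\0<\alpha<1/(1+\xi)}}\frac{g_\xi(\alpha)+s}{\alpha},
\qquad
g_\xi(\alpha)\triangleq\alpha(1+\xi)\ln\frac{2\zeta(2)}{(\ln(1+\xi))^2}
-\ln\bigl(1-\alpha(1+\xi)\bigr),
\end{gather*}
and $\zeta(2)=\sum_{r\ge1}r^{-2}$. Given $\epsilon\in(0,1/2]$, the choice
$\xi=\epsilon$, $\alpha=1-\epsilon$ shows that in both settings
\begin{equation}\label{eq:growth}
\beta(t,\delta)\le\frac{\ln(1/\delta)}{1-\epsilon}+C_\epsilon\ln t
\qquad(t\ge\sigma),
\end{equation}
where $C_\epsilon$ depends only on $\epsilon$, $n$ and $k$.

\begin{lemma}\label{lem:dev}
For every instance $x\in\I$, every sampling rule and every $\delta\in(0,1)$,
\[
\pr\bigl(\exists t\ge\sigma:\ N(t)^\top K(\hat x_t,x)>\beta(t,\delta)\bigr)\le\delta.
\]
\end{lemma}

We use this lemma twice: at level $\delta$ for correctness, and at level $T^{-2}$
to show that the estimates are accurate up to a horizon $T$.

\step{Target allocation.}
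At each time $t\ge\sigma$, an oracle returns an arbitrary maximizer $w^*(t)$ of
$G(\hat x_t,\cdot)$ on $\Delta^{n-1}$. These targets need not converge. All we
need is that a target computed from one accurate estimate has nearly optimal
value at every other accurate estimate.

\begin{lemma}\label{lem:value}
Let $x\in\I$ and $v<1/T^*(x)$. There is $\rho>0$ with the following property. If
two estimates $x',x''$ satisfy $K_i(x',x)\le\rho$ and $K_i(x'',x)\le\rho$ for all
$i$, and $w'$ maximizes $G(x',\cdot)$ on $\Delta^{n-1}$, then $G(x'',w')\ge v$.
\end{lemma}

\step{Sampling rule.}
Let $\pi(t)\in\Delta^{n-1}$ be the conditional law of $X_t$ given the past. For
$t\ge\sigma$, the law $\pi(t+1)$ is uniform if $t+1$ is a perfect square.
Otherwise it is given by G-tracking:
\begin{equation}\label{eq:gtrack}
\pi(t+1)=w^*(t)+a_t\Bigl(w^*(t)-\frac{N(t)}{t}\Bigr),
\end{equation}
where $a_t\ge0$ is the largest number that keeps this vector in the simplex (and
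$a_t=0$ if $w^*(t)=N(t)/t$). Our analysis uses only that $a_t\ge0$. The next
lemma is a statement about a single sample path.

\begin{lemma}\label{lem:track}
Let $\epsilon\in(0,1)$ and let $t_0,T$ be integers with $\sigma\le t_0\le T$.
Suppose that
\begin{equation}\label{eq:counts}
N_i(t)-N_i(s)\ge(1-\epsilon)\sum_{r=s+1}^{t}\pi_i(r)-T^{1/4}
\qquad\text{for all }i\in[n],\ 0\le s\le t\le T.
\end{equation}
If $c\in[0,\infty)^n$ and $v\ge0$ satisfy $c^\top w^*(t)\ge v$ for all
$t_0\le t<T$, then
\[
\sum_{i\in[n]}c_i\bigl(N_i(T)+T^{1/4}\bigr)
\ge(1-\epsilon)\,v\,\bigl(T-t_0-1-\sqrt T\bigr).
\]
\end{lemma}

Condition \eqref{eq:counts} does not involve $c$, so one event serves all
alternatives. The factor $1-\epsilon$ allows an additive error as small as
$T^{1/4}$. Forced exploration gives each arm at least of order $\sqrt T$ pulls,
which absorbs this error however large $c$ is. The three lemmas yield the
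theorem.

\begin{theorem}[{\citealp[Section~3]{abouei2026}}]\label{thm:main}
Whether $\bmu$ is known or unknown, the algorithm above is $\delta$-correct for
every $\delta\in(0,1)$, and on every instance $x\in\I$,
\[
\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\ln(1/\delta)}\le T^*(x).
\]
\end{theorem}

\section{Conclusion}

The optimality of G-tracking with unknown context distributions follows from one
deviation inequality, one comparison of values and one scalar tracking bound.
The limiting behavior of the allocations plays no role, and neither does the
nonconvex shape of the set of alternatives. We have not revisited the separate
results of \citet{abouei2026} on computing or relaxing the allocation problem.

\appendix
\bigskip
\begin{center}
{\Large\textbf{Supplementary Materials}}
\end{center}

\section{Stopping Rule}\label{app:stop}

\subsection{Proof of the Deviation Inequality (Lemma~\ref{lem:dev})}

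Before the first round, draw a table $\mathbf Y=(Y_{j,m})_{j\in[k],\,m\ge1}$ of
independent rewards, with $Y_{j,m}$ of mean $\mu_j$. The $m$th occurrence of
context $j$ pays $Y_{j,m}$, while arms and contexts are drawn with fresh
randomness in each round. No entry is consulted before it is paid, so the
observations have the same law as before. Given $\mathbf Y$, the past and
$X_t=i$, the context $Z_t$ still has law $\A_i$.

\step{Bounding the context term.}
Predict each context by Laplace's rule of succession, and compare with the truth:
\[
q_t(j)\triangleq\frac{N_{j,X_t}(t-1)+1}{N_{X_t}(t-1)+k},\qquad
M_t\triangleq\prod_{r=1}^t\frac{q_r(Z_r)}{\A_{Z_r,X_r}},\qquad
S_0\triangleq\sup_{t\ge0}\ln M_t.
\]
Since $\sum_jq_t(j)=1$, the process $M_t$ is a nonnegative martingale
conditionally on $\mathbf Y$, with $M_0=1$. Ville's inequality gives
\begin{equation}\label{eq:S0}
\pr(S_0>s\mid\mathbf Y)\le\min\{1,e^{-s}\}\le e^{-\alpha s}
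\qquad(s\in\R,\ 0<\alpha\le1).
\end{equation}
If an arm has been pulled $m\ge1$ times with context counts $m_1,\dots,m_k$, the
product of the $q_r(Z_r)$ over its rounds is
\[
\binom{m+k-1}{k-1}^{-1}\,\frac{m_1!\cdots m_k!}{m!}
\ \ge\ \Bigl(e\Bigl(1+\frac m{k-1}\Bigr)\Bigr)^{-(k-1)}
\prod_{j\in[k]}\Bigl(\frac{m_j}m\Bigr)^{m_j}.
\]
Here we used $\binom al\le(ea/l)^l$ and the fact that a multinomial probability
is at most one. Multiplying over the arms,
\begin{equation}\label{eq:context}
\sum_{i\in[n]}N_i(t)\,d(\hat\A_i(t),\A_i)-R^X(t)\le\ln M_t\le S_0
\qquad(t\ge\sigma).
\end{equation}
For known $\bmu$, the lemma follows from \eqref{eq:llr}, \eqref{eq:context}, and
\eqref{eq:S0} with $\alpha=1$ and $s=\ln(1/\delta)$.

\step{Bounding the reward terms.}
Fix $j$, let $\bar Y_m$ be the average of $Y_{j,1},\dots,Y_{j,m}$, and define
\[
S_j\triangleq\sup_{m\ge1}\,\bigl[m\,d(\bar Y_m,\mu_j)-3\ln(1+\ln m)\bigr].
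\]
We first recall the maximal Chernoff bound: for real $m_0\ge1$ and $h\ge0$,
\begin{equation}\label{eq:chernoff}
\pr\bigl(\exists m\ge m_0:\ d(\bar Y_m,\mu_j)>h\bigr)\le2e^{-m_0h}.
\end{equation}
To see this, let $\theta_0=\theta(\mu_j)$ and
$\ell_\theta(u)=(\theta-\theta_0)u-b(\theta)+b(\theta_0)$, so that
$d(u,\mu_j)=\sup_\theta\ell_\theta(u)$. The likelihood ratio
$\exp(m\ell_\theta(\bar Y_m))$ is a martingale of mean one. Hence the event
$\{\exists m\ge m_0:\ell_\theta(\bar Y_m)>h\}$ has probability at most
$e^{-m_0h}$. For $\theta>\theta_0$ the sets $\{\ell_\theta>h\}$ are nested
half-lines, so the union of these events is an increasing limit of such events
and obeys the same bound. The same holds for $\theta<\theta_0$, which proves
\eqref{eq:chernoff}.

Now fix $(\xi,\alpha)$ as in the definition of $C_{\exp}$, and let $\gamma=1+\xi$.
If $S_j>s\ge0$, then for some integer $r\ge1$ and some
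$m\in[\gamma^{r-1},\gamma^r)$,
\[
d(\bar Y_m,\mu_j)>\gamma^{-r}\bigl[s+3\ln\bigl(1+(r-1)\ln\gamma\bigr)\bigr].
\]
Apply \eqref{eq:chernoff} with $m_0=\gamma^{r-1}$ and sum over $r$. Since
$3/\gamma\ge2$ and $1+(r-1)\ln\gamma\ge r\ln\gamma$,
\[
\pr(S_j>s)\le2e^{-s/\gamma}\sum_{r\ge1}\bigl(1+(r-1)\ln\gamma\bigr)^{-2}
\le\kappa\,e^{-s/\gamma},\qquad
\kappa\triangleq\frac{2\zeta(2)}{(\ln\gamma)^2}>1.
\]
Thus $S_j$ is stochastically dominated by $\gamma(\ln\kappa+W)$, where $W$ is
exponential with mean one. It follows that
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\alpha S_j}\bigr]\le\frac{\kappa^{\alpha\gamma}}{1-\alpha\gamma}
=e^{g_\xi(\alpha)}.
\end{equation}

\step{Combining the bounds.}
By \eqref{eq:llr}, \eqref{eq:context} and the definition of $S_j$,
\[
N(t)^\top K(\hat x_t,x)-R^X(t)-R^Z(t)\le S_0+S_1+\dots+S_k
\qquad\text{for all }t\ge\sigma.
\]
The variables $S_1,\dots,S_k$ are functions of different rows of $\mathbf Y$, so
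they are independent. Conditioning on $\mathbf Y$ and using \eqref{eq:S0} and then
\eqref{eq:mgf}, we get
\[
\pr(S_0+S_1+\dots+S_k>s)\le\E\bigl[e^{-\alpha(s-S_1-\dots-S_k)}\bigr]
\le e^{-\alpha s+kg_\xi(\alpha)}.
\]
The right side equals $\delta$ when $s=(\ln(1/\delta)+kg_\xi(\alpha))/\alpha$. For
the minimizing pair $(\xi,\alpha)$, this value is $kC_{\exp}(\ln(1/\delta)/k)$.
\qed

\subsection{Proof of $\delta$-correctness (Theorem~\ref{thm:main})}

If the algorithm stops at time $t$ with a wrong answer, then
$x\in\Alt(\hat x_t)$, and therefore
$\beta(t,\delta)<\hat\Lambda(t)\le N(t)^\top K(\hat x_t,x)$. By
Lemma~\ref{lem:dev}, the probability that this happens at some $t$ is at most
$\delta$. \qed

\section{Proofs of the Sample Complexity Upper Bound}\label{app:upper}

\subsection{Proof of the Value Comparison (Lemma~\ref{lem:value})}

Choose $\eta\in(0,1)$ so small that $(1-\eta)^4/T^*(x)-4\eta\ge v$.

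\step{Comparing divergences.}
Both of our divergences have the form $d(u,z)=\phi(u)+(\text{an affine function
of }u)$, where $\phi$ does not depend on $z$. For rewards this is \eqref{eq:d},
and for contexts $\phi(u)=\sum_ju_j\ln u_j$. Let $u$ be a component $\mu_j$ or
$\A_i$ of $x$, and let $u',u''$ be the corresponding components of two estimates
$x',x''$. Define $\tilde u$ by $u'=(1-\eta)u''+\eta\tilde u$.

As $x',x''\to x$ we have $\tilde u\to u$. For $x',x''$ near $x$, the point
$\tilde u$ is therefore a mean in $(0,1)$ or a positive probability vector, so
$d(\tilde u,z)\ge0$. The affine parts cancel in the following combination:
\begin{align*}
d(u',z)-(1-\eta)d(u'',z)
&\ge d(u',z)-(1-\eta)d(u'',z)-\eta\,d(\tilde u,z)\\
&=\phi(u')-(1-\eta)\phi(u'')-\eta\,\phi(\tilde u).
\end{align*}
The last expression does not involve $z$, and it tends to zero because $\phi$ is
continuous at $u$. Hence $x$ has a neighborhood $U$ on which $i^*$ is constant
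and such that, for all $x',x''\in U$, all components and all $z$,
\[
d(u',z)\ge(1-\eta)d(u'',z)-\eta
\qquad\text{and}\qquad
\A'_{j,i}\ge(1-\eta)\A''_{j,i}.
\]

\step{Comparing values.}
These inequalities give $K_i(x',y)\ge(1-\eta)^2K_i(x'',y)-2\eta$ for all $i$ and
all $y\in\I$. Since $\Alt$ is constant on $U$,
\[
G(x',w)\ge(1-\eta)^2G(x'',w)-2\eta
\qquad(x',x''\in U,\ w\in\Delta^{n-1}).
\]
Let $w'$ maximize $G(x',\cdot)$. Applying this bound to the pair $(x'',x')$ and
then to the pair $(x',x)$,
\[
G(x'',w')\ge(1-\eta)^2\sup_{w\in\Delta^{n-1}}G(x',w)-2\eta
\ge\frac{(1-\eta)^4}{T^*(x)}-4\eta\ge v.
\]

\step{Choosing $\rho$.}
It remains to check that $\max_iK_i(x',x)\to0$ forces $x'\to x$. Pinsker's
inequality gives $\A'\to\A$. The entries of $\A$ are positive, so
$d(\mu'_j,\mu_j)\to0$ for each $j$. The function $d(\cdot,\mu_j)$ is convex on
$\R$, vanishes at $\mu_j$ and is positive elsewhere in $(0,1)$, so
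$\mu'_j\to\mu_j$. Thus for small $\rho$ the hypothesis of the lemma places $x'$
and $x''$ in $U$. \qed

\subsection{Proof of the Tracking Bound (Lemma~\ref{lem:track})}

Let $s$ be the last time in $[t_0,T]$ with $c^\top N(s)\ge v(s-t_0)$. It exists
because $t_0$ qualifies. For $s<t<T$ we have
$c^\top N(t)/t<v\le c^\top w^*(t)$, so \eqref{eq:gtrack} gives
$c^\top\pi(t+1)\ge v$ unless $t+1$ is a square. There are at most $\sqrt T$
squares up to $T$, and $c^\top\pi(r)\ge0$ in every round. Hence
\[
\sum_{r=s+1}^Tc^\top\pi(r)\ge v\bigl(T-s-1-\sqrt T\bigr).
\]
Multiply \eqref{eq:counts} with $t=T$ by $c_i$ and sum over $i$ to obtain
\begin{align*}
\sum_{i\in[n]}c_i\bigl(N_i(T)+T^{1/4}\bigr)
&\ge v(s-t_0)+(1-\epsilon)v\bigl(T-s-1-\sqrt T\bigr)\\
&\ge(1-\epsilon)v\bigl(T-t_0-1-\sqrt T\bigr).
\end{align*}
This is the claimed bound. \qed

\subsection{Proof of the Upper Bound (Theorem~\ref{thm:main})}

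We may assume $T^*(x)<\infty$. Fix $v\in(0,1/T^*(x))$ and $\epsilon\in(0,1/2]$,
and take $\rho$ from Lemma~\ref{lem:value}. The sampling rule does not depend on
$\delta$, so we let it run forever. Below, ``for large $T$'' means for all
$T\ge T_0$, where $T_0\ge2$ is deterministic and does not depend on $\delta$.

\step{The good event.}
For $T\ge2$, let $\Ev_T$ be the event that
\begin{itemize}
\item[(a)] $\sigma\le\epsilon T/4$;
\item[(b)] $N(t)^\top K(\hat x_t,x)\le\beta(t,T^{-2})$ for all $t\ge\sigma$;
\item[(c)] the inequalities \eqref{eq:counts} hold.
\end{itemize}
By Lemma~\ref{lem:dev}, (b) fails with probability at most $T^{-2}$. For (c), fix
$i$ and $s<t$, and let $I_r$ be the indicator of $X_r=i$. Since
$1-e^{-\epsilon}\ge\epsilon(1-\epsilon)$,
\[
\E\bigl[e^{-\epsilon I_r}\mid\text{past}\bigr]
=1-(1-e^{-\epsilon})\pi_i(r)\le e^{-\epsilon(1-\epsilon)\pi_i(r)}.
\]
So $\exp\bigl(\epsilon\sum_{r=s+1}^t[(1-\epsilon)\pi_i(r)-I_r]\bigr)$ has
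expectation at most one. By Markov's inequality, \eqref{eq:counts} fails for
$(i,s,t)$ with probability at most $e^{-\epsilon T^{1/4}}$. There are at most
$nT^2$ such triples, and $\E[\sigma]<\infty$, so
\begin{equation}\label{eq:summable}
\sum_{T\ge2}\pr(\Ev_T^c)\le
\sum_{T\ge2}\Bigl(\pr(\sigma>\epsilon T/4)+T^{-2}+nT^2e^{-\epsilon T^{1/4}}\Bigr)
<\infty.
\end{equation}

\step{Accuracy of the estimates.}
Assume $\Ev_T$ and put $t_0=\lceil\epsilon T\rceil$. The interval
$(\epsilon T/4,\epsilon T]$ contains at least $\sqrt{\epsilon T}/2-1$ squares, and
by (a) the arm is drawn uniformly in each of these rounds. By (c), for large $T$,
\begin{equation}\label{eq:explore}
N_i(t_0)\ge\frac{1-\epsilon}{n}\Bigl(\frac{\sqrt{\epsilon T}}2-1\Bigr)-T^{1/4}
\ge T^{1/3}\qquad(i\in[n]).
\end{equation}
Together with (b) and \eqref{eq:growth}, this gives, for large $T$,
\[
K_i(\hat x_t,x)\le(4+C_\epsilon)\,T^{-1/3}\ln T\le\rho
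\qquad(i\in[n],\ t_0\le t\le T).
\]
Lemma~\ref{lem:value} now shows that $G(\hat x_T,w^*(t))\ge v$ for all
$t_0\le t\le T$.

\step{Growth of the statistic.}
Take any $y\in\Alt(\hat x_T)$ and put $c=K(\hat x_T,y)$. We have just shown that
$c^\top w^*(t)\ge v$ for $t_0\le t\le T$, so Lemma~\ref{lem:track} applies. By
\eqref{eq:explore}, $T^{1/4}\le T^{-1/12}N_i(T)$ for every $i$, and therefore
\[
\bigl(1+T^{-1/12}\bigr)\,N(T)^\top K(\hat x_T,y)
\ge(1-\epsilon)\,v\,\bigl((1-\epsilon)T-2-\sqrt T\bigr).
\]
The right side does not depend on $y$. Taking the infimum over $y$, we conclude
that for large $T$, on $\Ev_T$,
\begin{equation}\label{eq:final}
\hat\Lambda(T)>(1-\epsilon)^3vT+C_\epsilon\ln T.
\end{equation}

\step{Expected stopping time.}
Let $T_\delta=\ln(1/\delta)/((1-\epsilon)^4v)$. If $T\ge\max\{T_0,T_\delta\}$, then
\eqref{eq:growth} and \eqref{eq:final} give $\hat\Lambda(T)>\beta(T,\delta)$ on
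$\Ev_T$, so $\{\tau_\delta>T\}\subseteq\Ev_T^c$. Hence
\[
\E[\tau_\delta]=\sum_{T\ge0}\pr(\tau_\delta>T)
\le T_\delta+T_0+1+\sum_{T\ge2}\pr(\Ev_T^c).
\]
The series is finite by \eqref{eq:summable}, and only $T_\delta$ depends on
$\delta$. Thus
\[
\limsup_{\delta\to0}\frac{\E[\tau_\delta]}{\ln(1/\delta)}\le\frac1{(1-\epsilon)^4v}.
\]
Letting $\epsilon\downarrow0$ and $v\uparrow1/T^*(x)$ completes the proof. \qed

\end{document}
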